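# Second-Order Optimality on Every Network via Extrapolated Gradient Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many communication rounds a network of $m$ agents needs to reach a second-order stationary point of its average objective, when the local functions have Lipschitz gradients and Hessians. Existing guarantees multiply the optimization cost by the diameter $D$ of the network or by a power of its inverse spectral gap. We show that the right factor is the root-mean-square distance $R$ between agents, which never exceeds $D$ and can be smaller by a factor of order $m^{1/3}$. Our Perturbed Extrapolated Gradient Tracking (PEGT) method finds a point with gradient norm at most $\epsilon$ and curvature at least $-\gamma$, with exact consensus, in $O(D+R\epsilon^{-7/4}+R\gamma^{-7/2}\log d)$ rounds in dimension $d$. We also prove a lower bound for randomized algorithms with unlimited messages. For the usual choice $\gamma\asymp\sqrt\epsilon$, it shows that PEGT is optimal in high dimension, up to logarithmic factors, on every connected graph.

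## 1 Introduction

Many learning problems are nonconvex and have their data spread over machines that can only talk to their neighbors. A standard model consists of $m$ agents that jointly solve

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x)=\frac1m\sum_{i=1}^m f_i(\mathbf x),\tag{1}$$

where only agent $i$ has access to $f_i$. A small gradient does not rule out a saddle point, so one also asks that the Hessian be nearly positive semidefinite.

Tziotis, Caramanis and Mokhtari [1] gave a finite-time guarantee for this task under smoothness alone. Their Theorem 3 bounds the number of rounds of Perturbed Decentralized Gradient Tracking (PDGT) by

$$\tilde O\Big(\max\Big\{\frac{f(\mathbf x^0)-f^*}{(1-\sigma)^2\min\{\epsilon^2,\rho^2\}\gamma^3},\ \frac d{\gamma^6}\Big\}\Big),$$

provided $\epsilon^2=\tilde O(\gamma^3)$ and $\rho^2=\tilde O(\gamma^5/d)$. Here $\rho$ is the consensus error and $1-\sigma$ is the spectral gap of the mixing matrix. They asked whether acceleration and a polylogarithmic dependence on $d$ are possible.

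If a spanning tree is available, both can be obtained by running an accelerated centralized method and summing each gradient over the tree. Every step then waits for the farthest agent, although that agent holds only a $1/m$ share of the objective. Avoiding the wait is delicate. Stale gradients can destroy acceleration, and the instability they create must not be mistaken for negative curvature.

**Contributions.** We propose a method that takes one step per round and never waits for distant agents. Each agent extrapolates its gradient across its own delay and adds a damping term proportional to that delay. Under the smoothness assumptions of [1], with no restriction linking $\epsilon,\gamma,\rho$, the diameter becomes an additive cost and the multiplicative network factor drops to $R$ (Theorem 3). We complement this with a lower bound for each individual graph (Theorem 4). For $\gamma\asymp\sqrt\epsilon$, small $\epsilon$, and fixed smoothness constants and initial gap, the comparison is as follows.

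| Method | Rounds |
|---|---|
| PDGT [1] | $\tilde O(d(1-\sigma)^{-2}\epsilon^{-4})$ |
| Methods of [3, 4], one tree sum per gradient | $\tilde O(D\epsilon^{-7/4})$ |
| **PEGT** | $O(D+R\epsilon^{-7/4}\log d)$ |
| **Lower bound on every graph** | $\Omega(D+R\epsilon^{-7/4}/\log m)$ |

### 1.1 Related Work

**Centralized settings.** Perturbed gradient descent escapes saddle points with polylogarithmic dependence on $d$ [2], and acceleration gives the rate $\tilde O(\epsilon^{-7/4})$ [3, 4]. For first-order points the logarithm can be removed [5]. Better exponents are known at a polynomial cost in $d$ [6].

Our first phase builds on the online-to-nonconvex conversion of [7] and its midpoint form in [6, 8]. With unit delays it is the optimistic update discussed in [8]. Our second phase extracts negative curvature from gradient differences, an idea due to [9, 10].

The lower bound $\Omega(\epsilon^{-7/4})$ was proved for deterministic algorithms by Zhou [11] and for randomized ones by Zhang et al. [12]. We borrow their design of long quadratic blocks, joined in [12] by flat gates. We also use random rotations and a radial retraction as in [13], and a chain with negative curvature as in [14].

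**First-order optimality in decentralized settings.** For Lipschitz gradients, rates of order $\epsilon^{-2}$ times $(1-\sigma)^{-1/2}$ or $D$ are optimal on worst-case graphs [15, 16]. Such lower bounds split a chain between distant groups of agents [17, 18], as ours does. Relaying delayed sums along a tree appears in [19], and optimism is used against delays in [20]. Even one common delay can remove the acceleration of standard momentum methods [21]. Our main analytical tool, Lemma 2, is a dissipation inequality in the spirit of [22] that handles unequal delays and indefinite Hessians.

**Second-order optimality in decentralized settings.** Asymptotic guarantees appear in [23], and finite-time guarantees under additional conditions on the gradient noise appear in [24]. The closest work is [1]. Later, Xian and Huang [25] obtained $\tilde O(\epsilon^{-3})$ gradient complexity with stochastic gradients, and Qin, Cantoni and Pu [26] analyzed noisy distributed gradient descent. We know of no published second-order guarantee in terms of typical distances, or of one shown to be nearly optimal on every graph.

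## 2 Preliminaries

The agents are the nodes of a connected undirected graph with $m\ge2$. In each synchronous round, every node computes and then sends messages to its neighbors. Arithmetic is exact. All nodes know $\mathbf x^0$, the constants below, and a positive bound $\Delta\ge f(\mathbf x^0)-\inf f$.

**Assumption 1.** *Each $\nabla f_i$ is $L_1$-Lipschitz.*

**Assumption 2.** *Each $\nabla^2 f_i$ is $L_2$-Lipschitz in operator norm.*

**Definition 1** ([1]). *Vectors $\hat{\mathbf x}_1,\dots,\hat{\mathbf x}_m$ with mean $\hat{\mathbf x}$ form an $(\epsilon,\gamma,\rho)$-second-order stationary point if*

$$\Big\|\frac1m\sum_i\nabla f_i(\hat{\mathbf x}_i)\Big\|\le\epsilon,\qquad \frac1m\sum_i\nabla^2f_i(\hat{\mathbf x}_i)\succeq-\gamma \mathbf I,\qquad \frac1m\sum_i\|\hat{\mathbf x}_i-\hat{\mathbf x}\|\le\rho .$$

By the two assumptions, the mean then satisfies

$$\|\nabla f(\hat{\mathbf x})\|\le\epsilon+L_1\rho,\qquad \nabla^2f(\hat{\mathbf x})\succeq-(\gamma+L_2\rho)\mathbf I.\tag{2}$$

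The root-mean-square distance of the graph is

$$R=\Big(\frac1{m^2}\sum_{i,j}\operatorname{dist}(i,j)^2\Big)^{1/2}.$$

Let $r_0$ be the least radius of a ball containing at least $m/4$ nodes, and call the center of one such ball the *root*. Fix a shortest-path tree from the root. Like a mixing matrix, this tree depends only on the graph and is chosen in advance. Node $i$ has depth $h_i$ and *delay* $\tau_i=2h_i+1$.

With $\phi(s)=\min\{s,s^2\}$, define

$$\Phi(K)=\frac1m\sum_i\phi\Big(\frac{\tau_i}K\Big),\qquad K(\mu)=\min\{K\in\mathbb Z_{\ge1}: L_1\Phi(K)\le\mu\},\qquad \mathcal T(\mu)=K(\mu)\Big(1+\frac{\Delta L_2^2}{\mu^3}\Big).$$

Our upper and lower bounds are both stated through $\mathcal T$. The next lemma relates it to more familiar quantities.

**Lemma 1.**

*(a) $K(\mu)\le\lceil10R\sqrt{L_1/\mu}\,\rceil$. If $\mu\le L_1/m$, then also $K(\mu)\ge R\sqrt{L_1/\mu}$.*

*(b) $\mathcal T$ is nonincreasing, and $\mathcal T(\mu/j)\le j^4\mathcal T(\mu)$ for integers $j\ge1$.*

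*(c) $R\le D=O(\log m/\sqrt{1-\sigma})$ for every mixing matrix allowed in [1].*

## 3 Perturbed Extrapolated Gradient Tracking Algorithm

The root maintains one trajectory $\mathbf x^t=\mathbf x^{t-1}+\mathbf v^t$, with $\mathbf x^t=\mathbf x^0$ and $\mathbf v^t=\mathbf 0$ for $t\le0$. Write $\bar{\mathbf x}^t=(\mathbf x^t+\mathbf x^{t-1})/2$ and $\mathbf g_i^t=\nabla f_i(\bar{\mathbf x}^t)$. The *report* of node $i$ for step $t$ is

$$\mathbf p_i^t=2\mathbf g_i^{t-\tau_i}-\mathbf g_i^{t-2\tau_i}-2L_1\tau_i\mathbf v^{t-\tau_i}.\tag{3}$$

The first two terms extrapolate the local gradient to time $t$. The last term damps the resulting error. Set

$$\mathbf p^t=\frac1m\sum_i\mathbf p_i^t,\qquad \beta=\frac{2L_1}m\sum_i\tau_i,\qquad \mathbf G^t=\mathbf p^t+\beta\mathbf v^t.\tag{4}$$

The root knows $\mathbf p^t$ before it chooses $\mathbf v^t$. Indeed, iterates travel down the tree, so in round $s$ node $i$ knows the trajectory up to time $s-h_i$. This suffices to form $\mathbf p_i^{s+h_i+1}$. The node adds the partial sums just received from its children, which carry the same time index, and sends the result to its parent. Starting in round $-D$ fills this pipeline, after which each step costs one round.

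For a failure probability $\delta\in(0,1)$, the parameters are

$$\nu=\frac\gamma9,\qquad k=\max\Big\{15,\Big\lceil\nu\sqrt{\tfrac{12}{L_2\epsilon}}\Big\rceil\Big\},\qquad \mu=\frac\nu k,\qquad B=\frac{\nu^3}{4L_2^2},$$

$$T_1=K(\mu),\qquad r=\frac\mu{L_2},\qquad V=\frac r{T_1},\qquad \epsilon_0=\mu r,\qquad b=\epsilon_0r,\tag{5}$$

$$\iota=\Big\lceil2\ln\frac{2000\sqrt d}\delta\Big\rceil,\qquad T_2=\iota K(\nu),\qquad \alpha=\frac{\nu\delta}{500L_2\tau_{\max}^2T_2\sqrt d}.$$

Note that $\epsilon_0=L_2r^2$ and $B=k^3b/4$.

> **Algorithm 1: PEGT**
> 1. Set $n=\lceil2\Delta/B\rceil$ and draw $J$ uniformly from $\{1,\dots,n\}$.
> 2. Run Phase I to obtain a candidate $\tilde{\mathbf x}$.
> 3. Run Phase II to obtain a flag $S$.
> 4. If $S=1$ has now occurred $J$ times, broadcast $\tilde{\mathbf x}$ and stop. Otherwise return to Step 2.

The trajectory and the reports continue across phases without any reset.

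**Phase I.** This phase lowers the objective until the tracked gradient is small on average. The root can evaluate the stopping test by itself.

> **Algorithm 2: Phase I**
> 1. Run an *epoch* of $T_1$ steps, in which $\mathbf v^t$ is the projection of $-\mathbf p^t/\beta$ onto the ball $\{\|\mathbf v\|\le V\}$.
> 2. If the mean of $\|\mathbf G^t\|$ over the epoch exceeds $5\epsilon_0$, return to Step 1.
> 3. Output the mean $\tilde{\mathbf x}$ of the points $\bar{\mathbf x}^t$ of this epoch.

**Phase II.** The trajectory pauses at its current point $\mathbf x$ while a second sequence, the *probe*, looks for negative curvature. Define

$$\tilde f_i(\mathbf y)=f_i(\mathbf x+\mathbf y)-f_i(\mathbf x)-\langle\nabla f_i(\mathbf x),\mathbf y\rangle .$$

The probe has its own clock, with $\mathbf y^t=\mathbf w^t=\mathbf 0$ for $t\le0$. Let $\tilde{\mathbf p}^t$ and $\tilde{\mathbf G}^t$ be given by (3) and (4) with $(\tilde f_i,\mathbf y,\mathbf w)$ in place of $(f_i,\mathbf x,\mathbf v)$. The update is

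$$\mathbf w^t=\frac{\xi-\tilde{\mathbf p}^t-2\nu\mathbf y^{t-1}}{\beta+\nu},\qquad \mathbf y^t=\mathbf y^{t-1}+\mathbf w^t,\qquad\text{so that}\qquad \tilde{\mathbf G}^t+2\nu\bar{\mathbf y}^t=\xi.\tag{6}$$

> **Algorithm 3: Phase II**
> 1. Draw $\xi$ uniformly from the sphere of radius $\nu\alpha/4$.
> 2. Set $\mathbf v^t=\mathbf 0$ for $\max\{T_1,T_2\}$ steps, and let $\bar{\mathbf G}$ be the mean of $\mathbf G^t$ over them. Meanwhile run (6) for at most $T_2$ steps, stopping as soon as $\|\mathbf y^t\|\ge\alpha$.
> 3. If the probe never reaches norm $\alpha$, output $S=1$.
> 4. Otherwise let $\mathbf u=\pm\mathbf y^t/\|\mathbf y^t\|$, with $\langle\bar{\mathbf G},\mathbf u\rangle\le0$. Take $kT_1$ steps equal to $V\mathbf u$ and output $S=0$.

Starting a probe needs no synchronization. The probe report of node $i$ is zero for $t\le\tau_i$, so a node that has not yet heard of the probe is correct to report zero. Nodes also report zero for $t>T_2$, so different probes never mix. In each round a node evaluates $O(1)$ gradients and sends $O(d)$ numbers per tree edge.

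## 4 Theoretical Results

We analyze the two phases, combine them, and then state the lower bound. Assumptions 1 and 2 are in force throughout. Progress is measured by the potential

$$P^N=\sum_{t=1}^N\big(\langle\mathbf G^t,\mathbf v^t\rangle+4\epsilon_0\|\mathbf v^t\|\big),\tag{7}$$

which never falls below $-\Delta$ (Lemma 3).

**Theorem 1.** *Let $\mu>0$ be arbitrary and use the parameters (5). In any call of Phase I, each epoch except the last lowers $P$ by at least $b$, and the last raises it by at most $4b$. The output lies within distance $r$ of the current iterate and satisfies $\|\nabla f(\tilde{\mathbf x})\|\le12\mu^2/L_2$.*

*In particular, with $\mu=\sqrt{L_2\epsilon/12}$, Phase I alone deterministically gives all nodes a common point of gradient norm at most $\epsilon$ in $O(D+\mathcal T(\sqrt{L_2\epsilon}))$ rounds.*

The next result says that every move of Phase II is productive and that a saddle point is rarely missed.

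**Theorem 2.** *If Phase II outputs $S=0$, it lowers $P$ by at least $B$. If it outputs $S=1$, it leaves $P$ unchanged. If it starts at a point with $\lambda_{\min}(\nabla^2f(\mathbf x))\le-8\nu$, then, conditionally on the past, it outputs $S=1$ with probability at most $\delta/2$.*

Together these give the main result.

**Theorem 3.** *For all $\epsilon,\gamma>0$ and $\delta\in(0,1)$, PEGT stops after*

$$O\Big(D+\mathcal T(\sqrt{L_2\epsilon})+\mathcal T(\gamma)\log\frac{2d}\delta\Big)$$

*rounds. With probability at least $1-\delta$, its output is an $(\epsilon,\gamma,0)$-second-order stationary point. If $\sqrt{L_2\epsilon}$ and $\gamma$ are at most $\min\{L_1,(\Delta L_2^2)^{1/3}\}$, the number of rounds is*

$$O\bigg(D+R\,\Delta\sqrt{L_1}\Big(\frac{L_2^{1/4}}{\epsilon^{7/4}}+\frac{L_2^2}{\gamma^{7/2}}\log\frac{2d}\delta\Big)\bigg).$$

*The hidden constants are absolute.*

As in [1], a strict saddle condition turns this into convergence to a local minimum. The following is Theorem 3 with $\epsilon=\theta/2$ and $\gamma=\zeta/2$.

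**Corollary 1.** *Suppose every point with $\|\nabla f\|<\theta$ and $\lambda_{\min}(\nabla^2f)>-\zeta$ is within distance $\upsilon$ of a local minimum. Then, with probability at least $1-\delta$, PEGT gets within distance $\upsilon$ of a local minimum in $O(D+\mathcal T(\sqrt{L_2\theta})+\mathcal T(\zeta)\log(2d/\delta))$ rounds.*

For the lower bound, a *$Q$-query algorithm* is any protocol in which node $i$ accesses $f_i$ through value and gradient queries, with at most $Q$ queries in total. Query points are arbitrary, and many adaptive queries may be made in one round. Shared randomness, local computation and message sizes are unrestricted.

**Theorem 4.** *There are absolute constants $c,C>0$ such that the following holds on every connected graph. Let $\rho\le\min\{\epsilon/L_1,\gamma/L_2\}$, and suppose that*

$$\text{(i) }\ \mu=\sqrt{L_2\epsilon}\le L_1\qquad\text{or}\qquad\text{(ii) }\ \mu=\gamma\le cL_1/m .$$

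*Assume $\Delta\ge C\mu^3/L_2^2$. For every $Q$ there is a dimension $d$, polynomial in $Q$, $L_1/\mu$, $\Delta L_2^2/\mu^3$ and $L_2\epsilon/\mu^2$, with the following property. Any $Q$-query algorithm that finds an $(\epsilon,\gamma,\rho)$-second-order stationary point with probability at least $2/3$ on every instance in dimension $d$ needs, in the worst case,*

$$\Omega\big(D+\mathcal T(\mu)/\log m\big)$$

*rounds. In case (i), this holds even if the Hessian condition is dropped.*

Thus Theorem 3 is optimal up to $O(\log m\log d)$ when $\gamma\ge\sqrt{L_2\epsilon}$ and (i) applies, and also when $\gamma<\sqrt{L_2\epsilon}$ and (ii) applies. Under (i), Theorem 1 is optimal up to $O(\log m)$.

## 5 Examples

Attach a path of $\lfloor m^{1/3}\rfloor$ nodes to the center of a star formed by the remaining nodes. The mean squared distance to the center is at most $2$, so $R^2\le8$, while $D\asymp m^{1/3}$. By Lemma 1(c), every mixing matrix has $(1-\sigma)^{-1/2}=\Omega(m^{1/3}/\log m)$. PEGT needs $O(m^{1/3}+\epsilon^{-7/4}\log d)$ rounds for $\gamma\asymp\sqrt\epsilon$. A bound that multiplies the accelerated rate by $D$ or by $(1-\sigma)^{-1/2}$ is at least of order $m^{1/3}\epsilon^{-7/4}/\log m$.

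On paths, cycles and square grids, $R\asymp D$. There Theorem 4 shows that no polynomial saving in the network factor is possible.

## 6 Conclusion and Future Work

We showed that the cost of decentralized second-order optimality is governed by typical distances in the network, with the diameter paid only once. The rate is accelerated, logarithmic in the dimension, and nearly optimal on every graph.

The logarithmic gap between Theorems 3 and 4 remains open, as does tightness in the range $cL_1/m<\gamma<\sqrt{L_2\epsilon}$. Also, unlike the gossip updates of PDGT, our method uses a fixed rooted tree and stores $O(\tau_i)$ vectors at node $i$. A version with constant memory that tolerates changing links would be valuable.

## References

[1] I. Tziotis, C. Caramanis, A. Mokhtari. Second order optimality in decentralized non-convex optimization via perturbed gradient tracking. NeurIPS, 2020.

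[2] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.

[3] C. Jin, P. Netrapalli, M. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. COLT, 2018.

[4] C. Zhang, T. Li. Escape saddle points by a simple gradient-descent based algorithm. NeurIPS, 2021.

[5] H. Li, Z. Lin. Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. JMLR, 2023.

[6] R. Jiang, A. Mokhtari, F. Patitucci. Improved complexity for smooth nonconvex optimization: a two-level online learning approach with quasi-Newton methods. arXiv:2412.02175.

[7] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.

[8] F. Patitucci, R. Jiang, A. Mokhtari. Improving online-to-nonconvex conversion for smooth optimization via double optimism. arXiv:2510.03167.

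[9] Y. Xu, R. Jin, T. Yang. First-order stochastic algorithms for escaping from saddle points in almost linear time. NeurIPS, 2018.

[10] Z. Allen-Zhu, Y. Li. Neon2: finding local minima via first-order oracles. NeurIPS, 2018.

[11] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.

[12] H. Zhang et al. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245.

[13] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Programming, 2020.

[14] Y. Arjevani et al. Second-order information in non-convex stochastic optimization: power and limitations. COLT, 2020.

[15] H. Sun, M. Hong. Distributed non-convex first-order optimization and information processing: lower complexity bounds and rate optimal algorithms. arXiv:1804.02729.

[16] Y. Lu, C. De Sa. Optimal complexity in decentralized training. ICML, 2021.

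[17] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[18] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

[19] T. Vogels et al. RelaySum for decentralized deep learning on heterogeneous data. NeurIPS, 2021.

[20] G. Flaspohler et al. Online learning with optimism and delay. ICML, 2021.

[21] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, W. U. Bajwa. DREAM: delay-resistant acceleration with momentum. arXiv:2610.37444.

[22] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.

[23] A. Daneshmand, G. Scutari, V. Kungurtsev. Second-order guarantees of distributed gradient algorithms. arXiv:1809.08694.

[24] S. Vlaski, A. H. Sayed. Distributed learning in non-convex environments, Part II. arXiv:1907.01849.

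[25] W. Xian, H. Huang. Finding local minima efficiently in decentralized optimization. NeurIPS, 2023.

[26] L. Qin, M. Cantoni, Y. Pu. Convergence analysis of noisy distributed gradient descent for non-convex optimization: saddle point escape. arXiv:2510.20246.

[27] F. Chung, V. Faber, T. Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. SIAM J. Discrete Math., 1994.

[28] B. Awerbuch. Complexity of network synchronization. J. ACM, 1985.

# Supplementary Material

We begin with the facts about the network quantities.

*Proof of Lemma 1.* (a) By minimality of $r_0$, every node has at least $3m/4$ nodes at distance at least $r_0$. Hence $r_0^2\le4R^2/3$. For $j$ in the ball of radius $r_0$ around the root, $h_i^2\le2\operatorname{dist}(i,j)^2+2r_0^2$. Averaging over $i$ and over these $j$ gives $\frac1m\sum_ih_i^2\le11R^2$.

Since $\tau_i^2\le8h_i^2+2$ and $R^2\ge1/2$, we obtain $\frac1m\sum_i\tau_i^2\le100R^2$. The upper bound follows from $\phi(s)\le s^2$.

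If $L_1\Phi(K)\le\mu\le L_1/m$, then every $\tau_i\le K$. Therefore $K^2\Phi(K)=\frac1m\sum_i\tau_i^2\ge R^2$, where the last step uses $\operatorname{dist}(i,j)\le h_i+h_j$.

(b) Monotonicity is immediate. The inequality $\phi(s/j)\le\phi(s)/j$ gives $K(\mu/j)\le jK(\mu)$.

(c) Clearly $R\le D$. For the rest we follow [27]. A mixing matrix $\mathbf W$ is symmetric, is supported on the edges and the diagonal, fixes $\mathbf 1$, and has its other eigenvalues in $[-\sigma,\sigma]$. If $\sigma=0$, then $D=1$. Otherwise let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$. The matrix $\mathsf T_j(\mathbf W/\sigma)/\mathsf T_j(1/\sigma)$ is within $2(1+\sqrt{1-\sigma})^{-j}$ of $\mathbf 1\mathbf 1^\top/m$ in operator norm. Once this is below $1/m$, all its entries are positive, which forces $D\le j$. $\square$

## 7 Convergence to a First-Order Stationary Point

Write $\partial_\tau\mathbf a^t=\mathbf a^t-\mathbf a^{t-\tau}$. By (3) and (4),

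$$\mathbf G^t=\nabla f(\bar{\mathbf x}^t)+\frac1m\sum_i\mathbf E_i^t,\qquad \mathbf E_i^t=2L_1\tau_i\,\partial_{\tau_i}\mathbf v^t-\partial_{\tau_i}^2\mathbf g_i^t.\tag{8}$$

Taylor expansion at the midpoint gives

$$|f(\mathbf x^t)-f(\mathbf x^{t-1})-\langle\nabla f(\bar{\mathbf x}^t),\mathbf v^t\rangle|\le L_2\|\mathbf v^t\|^3/24.\tag{9}$$

The first lemma shows that the damping absorbs the extrapolation error up to third-order terms, along any trajectory.

**Lemma 2** (Dissipation). *Let $V>0$ be arbitrary, and let $\mathbf v^1,\dots,\mathbf v^N$ be any steps of norm at most $V$. For each node $i$,*

$$\sum_{t=1}^N\langle\mathbf E_i^t,\mathbf v^t\rangle\ge-\min\Big\{2L_1\tau_iV,\ \frac32L_2\tau_i^2V^2\Big\}\sum_{t=1}^N\|\mathbf v^t\| .$$

*Proof.* Drop the index $i$ and write $\partial=\partial_\tau$. Set $\mathbf v^t=\mathbf 0$ for $t>N$, which changes neither side, and let sums over $t$ run over $\mathbb Z$. With $\mathbf a^t=\partial\mathbf v^t$,

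$$2L_1\tau\sum_t\langle\mathbf a^t,\mathbf v^t\rangle=L_1\tau\sum_t\|\mathbf a^t\|^2\ge0.\tag{10}$$

Since $\|\bar{\mathbf x}^t-\bar{\mathbf x}^s\|\le V|t-s|$, we have $\|\partial^2\mathbf g^t\|\le2L_1\tau V$. This proves the first bound.

For the second, let $\mathbf H^t=\nabla^2f_i(\bar{\mathbf x}^t)$. Expanding $\mathbf g^t$ and $\mathbf g^{t-2\tau}$ at $\bar{\mathbf x}^{t-\tau}$ gives

$$\|\partial^2\mathbf g^t-\mathbf H^{t-\tau}\partial^2\bar{\mathbf x}^t\|\le L_2\tau^2V^2.\tag{11}$$

Let $c_0=c_\tau=1/2$ and $c_j=1$ for $0<j<\tau$. Then $\sum_jc_j=\tau$, $\sum_jjc_j=\tau^2/2$, and $\partial\bar{\mathbf x}^t=\sum_{j=0}^\tau c_j\mathbf v^{t-j}$. Using $c_j=c_{\tau-j}$, we get

$$\partial^2\bar{\mathbf x}^t=\sum_{j=0}^\tau c_j\mathbf a^{t-j},\qquad \partial^2\bar{\mathbf x}^{t+\tau}=\sum_{j=0}^\tau c_j(\mathbf v^{t+j}-\mathbf v^{t-j}).$$

Split $\mathbf v^t=\mathbf a^t+\mathbf v^{t-\tau}$. The first identity and Cauchy–Schwarz give

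$$\sum_t\langle\mathbf H^{t-\tau}\partial^2\bar{\mathbf x}^t,\mathbf a^t\rangle\le L_1\tau\sum_t\|\mathbf a^t\|^2,$$

which is cancelled by (10). The second identity and the symmetry of the Hessians give

$$\sum_t\langle\mathbf H^{t-\tau}\partial^2\bar{\mathbf x}^t,\mathbf v^{t-\tau}\rangle=\sum_jc_j\sum_t\langle(\mathbf H^t-\mathbf H^{t+j})\mathbf v^{t+j},\mathbf v^t\rangle\le\frac12L_2\tau^2V^2\sum_t\|\mathbf v^t\| .$$

Adding the error in (11) completes the proof. $\square$

From now on the parameters are those of (5). Every step of the main trajectory has norm at most $V$.

**Lemma 3** (Potential). *For every $N$, $P^N\ge f(\mathbf x^N)-f(\mathbf x^0)\ge-\Delta$.*

*Proof.* For nodes with $\tau_i\le T_1$, the coefficient in Lemma 2 is at most $\frac32L_2r^2=\frac32\epsilon_0$. For the other nodes it is at most $2L_1r\phi(\tau_i/T_1)$. These contribute at most $2rL_1\Phi(T_1)\le2\epsilon_0$ to the average over nodes. The error in (9) is at most $\epsilon_0\|\mathbf v^t\|/24$. As $\frac32+2+\frac1{24}<4$, the claim follows from (7) and (8). $\square$

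We also need $\mathbf G^t$ to track the true gradient on average.

**Lemma 4** (Tracking). *Over any $N\ge T_1$ consecutive steps, the mean of $\mathbf G^t-\nabla f(\bar{\mathbf x}^t)$ has norm at most $6\epsilon_0$.*

*Proof.* We have $\mathbf E_i^t=\partial_{\tau_i}\mathbf q^t$, where $\mathbf q^t=2L_1\tau_i\mathbf v^t-\partial_{\tau_i}\mathbf g_i^t$ has norm at most $3L_1\tau_iV$. The sum over the window telescopes to at most $2\min\{\tau_i,N\}$ such terms. Thus the mean of $\mathbf E_i^t$ has norm at most

$$6L_1\tau_iV\min\{\tau_i/N,1\}\le6L_1r\,\phi(\tau_i/T_1).$$

Averaging over $i$ gives at most $6\mu r=6\epsilon_0$. $\square$

*Proof of Theorem 1.* If the projection is inactive, then $\mathbf G^t=\mathbf 0$. Otherwise $\mathbf v^t=-V\mathbf G^t/\|\mathbf G^t\|$. In both cases $\langle\mathbf G^t,\mathbf v^t\rangle=-V\|\mathbf G^t\|$. An epoch in which $\|\mathbf G^t\|$ has mean $g$ therefore changes $P$ by at most $r(4\epsilon_0-g)$. This proves both claims about $P$.

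The midpoints of the last epoch are within $r$ of the current iterate and of their mean $\tilde{\mathbf x}$. Expand their gradients at $\tilde{\mathbf x}$. The linear terms average to zero, so the mean gradient is within $L_2r^2/2=\epsilon_0/2$ of $\nabla f(\tilde{\mathbf x})$. Lemma 4 and the stopping rule give

$$\|\nabla f(\tilde{\mathbf x})\|\le\big(5+6+\tfrac12\big)\epsilon_0\le12\mu^2/L_2 .$$

By Lemma 3, the first call has at most $1+\Delta/b$ epochs, hence at most $\mathcal T(\mu)$ steps. Filling the pipeline and broadcasting the output take $O(D)$ rounds. Lemma 1(b) gives the stated bound. $\square$

## 8 Escaping a Point with Negative Curvature

Fix the point $\mathbf x$ at which Phase II starts. Let $\mathbf H_i=\nabla^2f_i(\mathbf x)$, $\mathbf H=\nabla^2f(\mathbf x)$ and $\tilde f=\frac1m\sum_i\tilde f_i$. We first show that delays alone cannot make the probe grow.

**Lemma 5.** *If the probe reaches norm $\alpha$, then $\mathbf u^\top\mathbf H\mathbf u\le-\nu$.*

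*Proof.* Let $N\le T_2$ be the first time this happens. For $t<N$ we have $\|\mathbf y^t\|\le\alpha$ and $\|\mathbf w^t\|\le2\alpha$. Since $\beta\ge2L_1$, for $t\le N$ this gives

$$\|\tilde{\mathbf p}^t\|\le3L_1\alpha+2\beta\alpha\le\tfrac72\beta\alpha .$$

By (6), $\|\mathbf w^t\|\le4\alpha$ for all $t\le N$. Hence $\mathbf y=\mathbf y^N$ satisfies $\alpha\le\|\mathbf y\|\le5\alpha$.

The functions $\tilde f_i$ satisfy Assumptions 1 and 2. Apply (9) and Lemma 2 to them, with $4\alpha$ in place of $V$, and then use (6):

$$\tilde f(\mathbf y)\le\sum_{t=1}^N\langle\tilde{\mathbf G}^t,\mathbf w^t\rangle+100L_2\tau_{\max}^2T_2\alpha^3=\langle\xi,\mathbf y\rangle-\nu\|\mathbf y\|^2+100L_2\tau_{\max}^2T_2\alpha^3 .$$

Also $\frac12\mathbf y^\top\mathbf H\mathbf y\le\tilde f(\mathbf y)+L_2\|\mathbf y\|^3/6$. Dividing by $\|\mathbf y\|^2$ yields

$$\tfrac12\mathbf u^\top\mathbf H\mathbf u\le-\tfrac34\nu+101L_2\tau_{\max}^2T_2\alpha\le-\tfrac12\nu.\qquad\square$$

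Next we show that negative curvature forces growth. The matrices $\mathbf H_i$ need not commute, so the recursion does not decouple along the eigenvectors of $\mathbf H$. We use a real zero of its characteristic matrix instead.

**Lemma 6.** *If $\lambda_{\min}(\mathbf H)\le-8\nu$, the probe reaches norm $\alpha$ with probability at least $1-\delta/2$.*

*Proof.* Write $K=K(\nu)$, $N=T_2$ and $\mathbf A=\mathbf H+2\nu\mathbf I$.

*Step 1: an unstable direction.* For $z\in[0,1]$, define the symmetric matrices $\mathbf M(z)=\frac{1+z}2\mathbf A+\mathbf C(z)$, where

$$\mathbf C(z)=\frac1m\sum_i\Big[2L_1\tau_i(1-z)(1-z^{\tau_i})\mathbf I-\frac{1+z}2(1-z^{\tau_i})^2\mathbf H_i\Big].$$

For $z=1-a$ we have $1-z^\tau\le\min\{1,\tau a\}$, so $\|\mathbf C(1-a)\|\le3L_1\Phi(1/a)$. Thus

$$\lambda_{\min}(\mathbf M(1-1/K))\le-3\nu+3\nu=0,\qquad \mathbf M(0)=(\beta+\nu)\mathbf I\succ0 .$$

By continuity there are $a\in[1/K,1)$ and a unit vector $\mathbf e$ with $\mathbf M(z)\mathbf e=\mathbf 0$ at $z=1-a$. Neither depends on $\xi$. Put $s=aN\ge\iota$ and $\Lambda=L_1\Phi(1/a)$. Since $\phi(cx)\le c^2\phi(x)$ for $c\ge1$,

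$$\|\mathbf A\mathbf e\|\le2\|\mathbf C(z)\|\le6\Lambda,\qquad \Lambda\le(aK)^2\nu=(s/\iota)^2\nu.\tag{12}$$

*Step 2: linearization.* Suppose $\|\mathbf y^t\|<\alpha$ for all $t\le N$. Set $\mathbf y^t=\mathbf 0$ for $t>N$, and for all $t\ge1$ define

$$\mathbf F^t=\mathbf A\bar{\mathbf y}^t+\frac1m\sum_i\big[2L_1\tau_i\,\partial_1\partial_{\tau_i}\mathbf y^t-\mathbf H_i\partial_{\tau_i}^2\bar{\mathbf y}^t\big].$$

For $t\le N$, this is $\tilde{\mathbf G}^t+2\nu\bar{\mathbf y}^t$ with each $\nabla\tilde f_i(\mathbf y)$ in the reports replaced by $\mathbf H_i\mathbf y$. Moreover $\sum_tz^t\mathbf F^t=\mathbf M(z)\sum_tz^t\mathbf y^t$. Therefore

$$\|\mathbf F^t-\xi\|\le\tfrac32L_2\alpha^2\quad(t\le N),\qquad \sum_{t\ge1}z^t\langle\mathbf e,\mathbf F^t\rangle=0.\tag{13}$$

*Step 3: removing the times after $N$.* Let $\ell_t=z^N(1+a(N-t))$ for $t\le N$, and $\ell_t=z^t$ for $t\ge N$. This sequence is positive, decreasing and convex. It satisfies $\ell_t\le z^t$, $\ell_t-\ell_{t+1}\le az^N$, $\ell_1\le z^N(1+s)$, and

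$$\sum_{t\ge1}\ell_t\le z^N\Big(N+\frac{aN^2}2+\frac1a\Big)\le\Sigma:=\frac{z^N(1+s)^2}a.$$

For positive integers $j,\tau$, convexity gives $\ell_t-\ell_{t+j}-\ell_{t+\tau}+\ell_{t+j+\tau}\ge0$. Summing by parts and then telescoping these coefficients,

$$\Big\|\sum_{t\ge1}\ell_t\,\partial_j\partial_\tau\mathbf y^t\Big\|\le\alpha\sum_{t=1}^j(\ell_t-\ell_{t+\tau})\le\alpha\Sigma\,ja\min\{\tau a,1\}.$$

The same bound holds for $\bar{\mathbf y}$. Using it with $j=1$ and $j=\tau_i$, together with (12), gives

$$\Big|\sum_{t\ge1}\ell_t\langle\mathbf e,\mathbf F^t\rangle\Big|\le(6+2+1)\Lambda\alpha\Sigma.\tag{14}$$

The weights $z^t-\ell_t$ are nonnegative and vanish for $t\ge N$. Because $s\ge\iota\ge15$,

$$\Sigma\le\frac za\,e^{1-s}(1+s)^2\le\frac z{2a},$$

so these weights sum to at least $z/(2a)$. Combining (13) and (14),

$$|\langle\mathbf e,\xi\rangle|\le\tfrac32L_2\alpha^2+18\Lambda\alpha\,e^{1-s}(1+s)^2 .$$

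*Step 4: probability.* The function $s^2(1+s)^2e^{-s}$ decreases for $s\ge4$, and $(1+\iota)^2\le e^{\iota/2}$. By (12) and the choice of $\alpha$ and $\iota$,

$$\frac{|\langle\mathbf e,\xi\rangle|}{\|\xi\|}\le\frac{6L_2\alpha}\nu+200(1+\iota)^2e^{-\iota}\le\frac\delta{2\sqrt d}.$$

A fixed coordinate of a uniform unit vector in $\mathbb R^d$ lies in $[-t,t]$ with probability at most $t\sqrt d$. So the event assumed in Step 2 has probability at most $\delta/2$. $\square$

*Proof of Theorem 2.* The pause does not change $P$, and the probability bound is Lemma 6. Suppose $S=0$. During the pause $\bar{\mathbf x}^t=\mathbf x$, so Lemma 4 and the choice of sign give $\langle\nabla f(\mathbf x),\mathbf u\rangle\le6\epsilon_0$. The move has length $\ell=kr=\nu/L_2$. By Lemma 5,

$$f(\mathbf x+\ell\mathbf u)-f(\mathbf x)\le6\epsilon_0\ell-\frac{\nu\ell^2}2+\frac{L_2\ell^3}6=\epsilon_0\ell\Big(6-\frac{k^2}3\Big).$$

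The step is constant during the move. By Lemma 4, (9) and (7), the change in $P$ exceeds the change in $f$ by at most $(6+\frac1{24}+4)\epsilon_0\ell$. As $k\ge15$, the change in $P$ is at most $kb(17-k^2/3)\le-k^3b/4=-B$. $\square$

### 8.1 Convergence Rates

*Proof of Theorem 3.* Call one Phase I followed by one Phase II a *cycle*. Consider the run with $J=n$. The actual run is a prefix of it.

At the end of any epoch or cycle, let $N_0$ count the epochs that did not end a Phase I, and let $N_1$ count the completed cycles with $S=0$. There are at most $n$ other cycles, including any in progress. Theorems 1 and 2, Lemma 3, and $4b\le B/4$ give

$$N_0b+\tfrac34N_1B\le\Delta+4bn.\tag{15}$$

The right side is at most $\frac34nB$. Hence $N_1\le n$, and there are at most $2n$ cycles. Since $n\le1+\Delta/b$ and $\frac34B\ge kb$, inequality (15) also gives $N_0+kN_1\le5(1+\Delta/b)$. The total number of steps is therefore at most

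$$T_1(N_0+kN_1)+2n(2T_1+T_2)=O\big(\mathcal T(\mu)+\iota\,\mathcal T(\nu)\big).$$

We have $\mu\ge\min\{\gamma,\sqrt{L_2\epsilon}\}/135$. Lemma 1(b), with the $O(D)$ rounds at the start and end, gives the first bound. Lemma 1(a) gives the second.

Every candidate satisfies $\|\nabla f(\tilde{\mathbf x})\|\le12\mu^2/L_2\le\epsilon$. Call a cycle *misleading* if it outputs $S=1$ although $\lambda_{\min}(\nabla^2f(\mathbf x))\le-8\nu$. In any other cycle with $S=1$,

$$\lambda_{\min}(\nabla^2f(\tilde{\mathbf x}))\ge-8\nu-L_2r\ge-\gamma .$$

By Theorem 2, the expected number of misleading cycles is at most $2n\cdot\delta/2$. The independent index $J$ selects uniformly among the $n$ cycles with $S=1$. It selects a misleading one with probability at most $\delta$. All nodes output the same point, so the consensus error is zero. $\square$

## 9 A Lower Bound on Every Graph

We build a hard chain, hide its coordinates, and split it between two distant sets of nodes. Auxiliary symbols in this section are independent of the parameters of PEGT. All implied constants are absolute.

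### 9.1 A chain with large gradient and negative curvature

Fix an odd integer $k\ge1$ and an integer $T\ge2$, and let $N=T(k+1)$. Divide the coordinates of $y\in\mathbb R^N$ into $T$ consecutive *stages* of length $k+1$. Let $s_j$ and $g_j$ be the first and last coordinates of stage $j$. Put $\omega_l=1$ at these two positions and $\omega_l=\sqrt k$ elsewhere. Let $I$ be the set of indices that are not first in their stage, and define

$$\mathcal E(y)=k\sum_{l\in I}(\omega_ly_l-\omega_{l-1}y_{l-1})^2 .$$

If $\mathcal E_j$ is the contribution of stage $j$, Cauchy–Schwarz gives

$$|\omega_ly_l-\omega_{l'}y_{l'}|\le\sqrt{\mathcal E_j}\qquad\text{for }l,l'\text{ in stage }j.\tag{16}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $(-1,1)$. Fix $\eta\in(0,1]$ with $6\eta\max\{\|\chi'\|_\infty,\|\chi''\|_\infty\}\le\frac14$. Let $q(s)=s^2/2+5s$ and $s_{T+1}=0$. Define $\Psi_1=-q(s_1)$ and

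$$\Psi_j=2g_{j-1}^2\big(1-\chi(g_{j-1}/2)\big)-q(s_j)\big(1-\chi(g_{j-1})\chi(s_j/\eta)\big),\qquad 2\le j\le T+1 .$$

For $j\ge2$, the *gate* $\Psi_j$ vanishes when $|g_{j-1}|\le\frac12$ and $|s_j|\le\eta/2$. Set

$$\Psi=\sum_j\Psi_j,\qquad F_0(y)=\tfrac1{24}\|y\|^2+2\mathcal E(y)+\Psi(y).$$

**Lemma 7.** *If $|g_T|<1$, then $\|\nabla F_0(y)\|>1$ and $\lambda_{\min}(\nabla^2F_0(y))\le-\frac16$.*

*Proof.* Take the first stage $j$ with $|g_j|<1$ and freeze all other stages. In this proof $y,s,g,\mathcal E$ refer to stage $j$. Near the given point, up to a constant, the function is

$$\tfrac1{24}\|y\|^2+2\mathcal E-q(s)+\psi(g),\qquad \psi(g)=\chi(g)\,q(s_{j+1})\chi(s_{j+1}/\eta).$$

The choice of $\eta$ gives $|\psi'|,|\psi''|\le\frac14$.

The vector $e$ with entries $1/\omega_l$ has $\|e\|^2\le3$, and $\mathcal E$ is constant along $e$. The second derivative along $e$ is at most $\frac14-1+\frac14=-\frac12$. This proves the curvature claim.

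Suppose the stage gradient $\Gamma$ has norm at most $1$. By (16), $\|y-se\|\le\sqrt{2\mathcal E}$ and $\|y\|\le\sqrt3(1+\sqrt{\mathcal E})$. We have

$$\langle\Gamma,y-se\rangle=\tfrac1{12}\langle y,y-se\rangle+4\mathcal E+\psi'(g)(g-s).$$

Hence $4\mathcal E\le\sqrt{\mathcal E}\big(\sqrt2+\frac{\sqrt6}{12}(1+\sqrt{\mathcal E})+\frac14\big)$, which forces $\mathcal E\le1$. Then $|s|\le2$ and

$$\langle\Gamma,e\rangle=\tfrac1{12}\langle y,e\rangle-s-5+\psi'(g)\le\tfrac12+2-5+\tfrac14<-\sqrt3,$$

a contradiction. $\square$

We record two more properties. The gates act on disjoint coordinates. Also, $\Psi$ differs from $\sum_{j\le T}(2g_j^2-q(s_j))$ by $O(T)$ fixed smooth terms, each compactly supported in its own one or two variables. So the second and third derivatives of $\Psi$ have operator norm $O(1)$, with $\Psi(0)=0$ and $\|\nabla\Psi(0)\|=5$. Using $s_j^2\le2g_j^2+2\mathcal E_j$, we also get, for an absolute $C_0\ge1$,

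$$\langle\nabla\Psi(y),y\rangle\ge\sum_{j\le T}(4g_j^2-2s_j^2)-C_0T\ge-4\mathcal E(y)-C_0T.\tag{17}$$

### 9.2 Hiding the coordinates

Let $U_1,\dots,U_N$ be independent Haar-distributed orthogonal $n\times n$ matrices. Fix a unit vector $u_0$ and put $u_l=U_lu_{l-1}$. For $x=(x_1,\dots,x_N)\in(\mathbb R^n)^N$, define

$$Y(x)_l=\langle u_l,x_l\rangle,\qquad \mathcal E^U(x)=k\sum_{l\in I}\|\omega_lx_l-\omega_{l-1}U_lx_{l-1}\|^2 .$$

The form $\mathcal E^U(x)$ equals $\mathcal E(Y(x))$ plus a nonnegative form in the components orthogonal to the $u_l$.

Fix a smooth, concave, nondecreasing $\vartheta$ with $\vartheta(t)=t$ on $[0,1]$ and $\vartheta=2$ on $[3,\infty)$. For $\Lambda\ge\sqrt{24C_0T}$, let $\pi(x)=\Lambda\vartheta(\|x\|/\Lambda)\,x/\|x\|$. This map is the identity for $\|x\|\le\Lambda$ and has norm at most $2\Lambda$. Its $j$-th derivative is $O(\Lambda^{1-j})$ for $j\le3$. Set

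$$F(x)=\tfrac1{24}\|x\|^2+2\mathcal E^U(x)+\Psi(Y(\pi(x))).$$

Let $F_B$ consist of the terms of $2\mathcal E^U$ with even $l$, and let $F_A=F-F_B$.

**Lemma 8.** *Both $F_A$ and $F_B$ have $O(k^2)$-Lipschitz gradients and $O(1)$-Lipschitz Hessians, and $F(0)-\inf F=O(T)$. Moreover:*

*(a) If $\|x\|\ge\Lambda$, then $\|\nabla F(x)\|\ge\Lambda/24$.*

*(b) If $\|x\|<\Lambda$ and $|Y(x)_N|<1$, then $\|\nabla F(x)\|>1$ and $\lambda_{\min}(\nabla^2F(x))\le-\frac16$.*

*Proof.* We have $\mathcal E^U(x)\le4k^2\|x\|^2$, and $\|\nabla\Psi\|=O(\Lambda)$ on the range of $Y\circ\pi$. The chain rule gives the smoothness bounds.

Write $\pi(x)=ax$ and $\nabla\pi(x)x=a'x$. Concavity of $\vartheta$ gives $0\le a'\le a\le1$. Applying (17) at $aY(x)$,

$$\langle\nabla F(x),x\rangle\ge\tfrac1{12}\|x\|^2+4\mathcal E^U(x)-\frac{a'}a\big(4a^2\mathcal E(Y(x))+C_0T\big)\ge\tfrac1{12}\|x\|^2-C_0T .$$

This proves (a). It also shows that the infimum is attained where $\|x\|^2\le12C_0T$. There $F\ge\Psi(Y(x))\ge-O(T)$, while $F(0)=0$.

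For (b), vary each $x_l$ only along $u_l$. Near $x$, the resulting function is $F_0$ plus a constant, so Lemma 7 applies. $\square$

Consider now a centralized algorithm that works in *sessions*. It makes adaptive value and gradient queries to $F_A$ in odd sessions and to $F_B$ in even sessions.

**Lemma 9.** *Let $n\ge C_2N^5\Lambda^2Q$, where $Q\ge1$ and $C_2$ is a large absolute constant. If a randomized algorithm uses at most $N-2$ sessions and $Q$ queries, its output $x$ satisfies $|Y(\pi(x))_N|<1$ with probability at least $3/4$.*

*Proof.* Fix the random bits of the algorithm. Treat its output as an unanswered query in session $N-1$, and put $Q'=Q+1$.

We first run the algorithm against a truncated oracle. In session $p$, this oracle omits every gate $\Psi_j$ for which the index of $s_j$ exceeds $p$, where $s_{T+1}$ has index $N+1$. The indices of all $s_j$ are odd. So in an odd session $p$, retained gates involve only coordinates $l\le p$, and omitted gates involve only coordinates $l\ge p+1$.

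For $1\le p\le N$, let $Z_p\subseteq\mathbb R^n$ be spanned by the vectors $(U_l\cdots U_{p+1})^\top x_l$, over all $l\ge p$ and all queries $x$ in sessions before $p$. The empty product is the identity. Then $Z_1=\{0\}$ and $\dim Z_p\le NQ'$.

For $p\ge2$, let $V_p\subseteq Z_{p-1}$ be spanned by $x_{p-1}$ and $U_p^\top x_p$, over all queries in sessions before $p-1$. Then $\dim V_p\le2Q'$.

By parity, the quadratic term containing $U_p$ is not queried in session $p-1$. Gates retained before session $p$ do not involve $U_p$. So the answers before session $p$ depend on $U_p$ only through the products $U_px_{p-1}$ and $U_p^\top x_p$ for queries in sessions before $p-1$.

Condition on these products and on all $U_l$ with $l\ne p$. This determines $u_{p-1}$, $V_p$, $Z_p$, and the action of $U_p$ on $V_p$. By invariance of Haar measure, applied to one adaptively revealed product at a time, $U_p$ remains a uniformly random isometry from $V_p^\perp$ onto $(U_pV_p)^\perp$. Split $u_{p-1}$ into its components in $V_p$ and $V_p^\perp$. Writing $\Pi$ for orthogonal projection, we obtain

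$$\mathbb E\|\Pi_{Z_p}u_p\|\le\mathbb E\|\Pi_{Z_{p-1}}u_{p-1}\|+\sqrt{\frac{NQ'}{n-2Q'}} .$$

Hence $\sum_p\mathbb E\|\Pi_{Z_p}u_p\|\le N^2\sqrt{NQ'/(n-2Q')}$. By Markov's inequality and the choice of $n$, with probability at least $3/4$ all these projections have norm at most $\eta/(8\Lambda)$.

On this event, let $x$ be a query in session $p$, and let $l\ge p+1$. Then

$$|\langle u_l,x_l\rangle|=|\langle u_{p+1},(U_l\cdots U_{p+2})^\top x_l\rangle|\le\frac{\eta\|x\|}{8\Lambda},$$

so $|Y(\pi(x))_l|\le\eta/4$. Every omitted gate therefore vanishes in a neighborhood of the query. By induction on the queries, the true and truncated runs coincide. Taking $p=N-1$ proves the claim. $\square$

### 9.3 Choosing two sets of nodes

Let $\kappa=L_1/\mu\ge1$. Define

$$\mathcal S=\max_{A,B}\ \operatorname{dist}(A,B)\,\min\Big\{\frac{\kappa|B|}m,\sqrt{\frac{\kappa|B|}m}\Big\},$$

where $A,B$ range over disjoint nonempty sets of nodes with $|A|\ge m/8$. The next lemma connects this quantity to the upper bound.

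**Lemma 10.** $K(\mu)=O(\mathcal S\log m)$.

*Proof.* Let $M=\log_2(2m)$ and $w=\lfloor r_0/M\rfloor$. We first find two sets of size at least $m/8$ at distance at least $w+1$. If $w=0$, a balanced partition works.

Otherwise we grow balls as in [28]. Pick a remaining node, and let $n_j$ count the remaining nodes within distance $jw$ of it in the original graph. Take the least $j\ge0$ with $n_{j+1}\le2n_j$, so that $j\le\log_2m$. Declare the $n_j$ nodes a cluster, delete the $n_{j+1}$ nodes, and repeat.

The clusters cover at least $m/2$ nodes and are more than $w$ apart. Each lies in a ball of radius less than $r_0$, so it has fewer than $m/4$ nodes. Collect clusters until they hold at least $m/8$ nodes. The other clusters then hold at least $m/8$ nodes as well. In both cases,

$$\mathcal S\ge\frac{(w+1)\sqrt\kappa}8\ge\frac{(r_0+1)\sqrt\kappa}{16M}.\tag{18}$$

Let $K=\lceil128\mathcal SM\rceil$, which is $O(\mathcal SM)$ by (18). Nodes with $h_i\le2r_0$ have $\tau_i\le4(r_0+1)$. By (18) they contribute at most $1/4$ to $\kappa\Phi(K)$.

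Divide the other nodes into at most $M$ classes

$$B_a=\{i:h_i>2r_0,\ a\le h_i<2a\},\qquad a=1,2,4,\dots$$

A nonempty class is at distance at least $a/2$ from the ball of radius $r_0$ around the root. The definition of $\mathcal S$ gives $\kappa|B_a|/m\le\max\{2\mathcal S/a,(2\mathcal S/a)^2\}$. Since $\tau_i\le4a$ on $B_a$, this class contributes at most

$$\max\{8\mathcal S/K,(8\mathcal S/K)^2\}\le1/(16M).$$

Therefore $\kappa\Phi(K)\le1$, and $K(\mu)\le K$. $\square$

### 9.4 Proof of Theorem 4

Take $\mathbf x^0=\mathbf 0$. By (2), the mean output of a successful run satisfies $\|\nabla f\|\le2\epsilon$ and $\nabla^2f\succeq-2\gamma\mathbf I$.

*The instance.* Let $A,B$ attain $\mathcal S$, and write $\ell=\operatorname{dist}(A,B)$ and $p=|B|/m$. For scales $\lambda,\varsigma>0$, set

$$f_i(x)=\frac m{|A|}\lambda\varsigma^2F_A(x/\varsigma)\ \ (i\in A),\qquad f_i(x)=\frac m{|B|}\lambda\varsigma^2F_B(x/\varsigma)\ \ (i\in B),$$

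and $f_i=0$ elsewhere. Then $f(x)=\lambda\varsigma^2F(x/\varsigma)$. By Lemma 8, there is an absolute $C_1\ge1$ such that the instance is admissible whenever

$$C_1k^2\lambda\le pL_1,\qquad C_1\lambda\le L_2\varsigma,\qquad C_1T\lambda\varsigma^2\le\Delta .$$

Choose

$$\lambda=\min\Big\{13\mu,\frac{pL_1}{C_1}\Big\},\qquad \varsigma=\frac{169C_1\mu^2}{\lambda L_2},\qquad X=\frac\Delta{C_1\lambda\varsigma^2},\qquad T=\lfloor X\rfloor,$$

and let $k$ be the largest odd integer with $C_1k^2\lambda\le pL_1$. All three conditions hold. Since $k=\Theta(\sqrt{pL_1/\lambda})$ and $X=\Theta(\lambda\Delta L_2^2/\mu^4)$,

$$\ell kX=\Theta\big(\mathcal S\,\Delta L_2^2/\mu^3\big).\tag{19}$$

*The main term.* Assume for now that $X\ge2$. Take $\Lambda=\sqrt{24C_0T}+48\epsilon/(\lambda\varsigma)$, and let $d=nN$ with the least $n$ allowed by Lemma 9. This dimension has the stated polynomial size.

No point with $|Y(\pi(x/\varsigma))_N|<1$ can be a successful mean output. If $\|x/\varsigma\|\ge\Lambda$, Lemma 8(a) gives $\|\nabla f(x)\|>2\epsilon$. Otherwise Lemma 8(b) applies. In case (i) it gives $\|\nabla f(x)\|>\lambda\varsigma>2\epsilon$. In case (ii), taking $c\le1/(13C_1)$ ensures $\lambda=13\gamma$, so $\lambda_{\min}(\nabla^2f(x))\le-13\gamma/6<-2\gamma$.

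A protocol with $t$ communication rounds has $t+1$ computation steps. Cut them into windows of $\ell$ steps. Within a window, oracle answers in $A$ cannot influence queries in $B$, and conversely. So each window can be simulated by one session with $F_A$ followed by one with $F_B$. The other nodes need no oracle.

If $t+1\le\ell(N/2-1)$, Lemma 9 applied to the mean output shows that the protocol fails with probability at least $3/4$ over the random instance. It then fails with at least that probability on some fixed instance. Hence

$$t\ge\ell(N/2-1)\ge\ell N/4=\Omega(\ell kX).\tag{20}$$

If $X<2$, then taking $C$ large forces $\lambda<13\mu$. So we are in case (i), $k=1$, and $\ell kX\le2D$. The bound $\Omega(\ell kX)$ then follows from the diameter bound below.

*The diameter term.* One endpoint $v$ of a diametral path has at least $m/2$ nodes at distance at least $D/2$. In case (ii), taking these nodes as $A$ and $B=\{v\}$ shows that $\mathcal S\ge D/2$. So (19) and (20) already give $\Omega(D)$.

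In case (i), give every node the function $\frac{L_1}2\|\mathbf x\|^2$, and add $\pm5m\epsilon\langle\mathbf e,\mathbf x\rangle$ at node $v$ for a fixed unit vector $\mathbf e$. Both instances have initial gap $25\epsilon^2/(2L_1)\le13\mu^3/L_2^2\le\Delta$. Their minimizers $\mathbf x_\pm^*$ are $10\epsilon/L_1$ apart, and success implies

$$\frac1m\sum_i\|\hat{\mathbf x}_i-\mathbf x^*_\pm\|\le\frac{2\epsilon}{L_1}.$$

With fewer than $D/2$ rounds and the same random bits, at least half of the nodes give the same output on both instances. Success on both would imply $5\epsilon/L_1\le4\epsilon/L_1$. So on one of the two instances the success probability is at most $1/2$, and $D/2$ rounds are necessary.

We have proved the lower bounds $\Omega(D)$ and $\Omega(\mathcal S\Delta L_2^2/\mu^3)$. By Lemma 10 and $\Delta\ge C\mu^3/L_2^2$, the second is $\Omega(\mathcal T(\mu)/\log m)$. Case (i) never used the Hessian condition on the output. $\square$
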